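# Nonlinear Projection Equations under an Angle Condition: Polylogarithmic Evaluation Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection equations are studied when monotonicity is replaced by the requirement that the angle between an increment of the variable and the corresponding increment of the operator be bounded away from $\pi$. For a solvable problem of fixed dimension $n$ with a Hölder continuous mapping, a randomized method reaches residual $\epsilon$ with $(\log(1/\epsilon))^{O(n^3)}$ evaluations of the mapping. Only evaluations are counted. In particular, this many evaluations give an approximate fixed point of a self-map of $R^n$ that has a fixed point and is nonexpansive in an arbitrary unknown norm. As soon as obtuse angles are permitted, every randomized method needs order $(\log(1/\epsilon))^n$ evaluations in the worst case.

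**Key Words.** Projection equations, variational inequalities, nonexpansive mappings, evaluation complexity, topological degree.

## 1. Introduction

Let $X\subset R^n$ be nonempty, closed, and convex, and let $F:X\to R^n$ be continuous. We are concerned with the equation

$$x-\Pi_X[x-F(x)]=0, \tag{1}$$

where $\Pi_X$ is the projection in the Euclidean norm $\|\cdot\|$. With $N_X(x)$ denoting the normal cone, put

$$\Gamma=\{(x,f)\mid x\in X,\ f\in F(x)+N_X(x)\}.$$

Then $x$ solves (1) exactly when $(x,0)\in\Gamma$. For every $(x,f)\in\Gamma$, the left side of (1) has norm at most $\|f\|$.

**Definition 1.1.** Problem (1) satisfies the *angle condition* with constant $\theta\in[0,1)$ if

$$(f-f')^T(x-x')\ge-\theta\|f-f'\|\,\|x-x'\|,\qquad\text{for all }(x,f),(x',f')\in\Gamma. \tag{2}$$

**Remark 1.1.** The case $\theta=0$ is monotonicity of $F$. For $\theta=1$, (2) would be the Cauchy–Schwarz inequality. When $X=R^n$, the condition concerns $F$ alone. It then admits planar rotations through obtuse angles, for which the flow of $-F$ moves away from the solution. It also admits $F(x)=x-U(x)$ whenever $U$ is nonexpansive in some norm; see Section 6.

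The extragradient method (Ref. 1) and the projection and contraction methods of Sun (Ref. 2) and Solodov and Tseng (Ref. 3) decrease a distance to the solution at every step. Sun showed that continuity and pseudomonotonicity suffice for this. He closed his paper by observing that the search direction may be scaled by a positive-definite matrix, and that a good scaling is hard to determine theoretically. He also expected linear convergence to be the best available without derivatives. This raises the question of what function values alone can achieve when no suitable metric is known, or when none exists.

When the metric is known, the dependence on the accuracy $\epsilon$ is well understood. Anagnostides, Farina, Sandholm, and Zhang (Ref. 4) obtained a complexity polynomial in $n$ and $\log(1/\epsilon)$ for Lipschitz problems on compact sets that have a Minty solution. For fixed points, polylogarithmic bounds are known in the Euclidean norm (Ref. 5), the maximum norm (Refs. 6 and 7), and the $l_p$-norms (Refs. 8 and 9). These methods use the given geometry to discard candidate solutions.

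For a general unknown norm, the best published bound known to us is the $O(1/\epsilon)$ bound of the Halpern iteration; see Ref. 10. For Lipschitz self-maps of a cube with no further structure, deterministic methods need order $\epsilon^{-(n-1)}$ evaluations (Refs. 11 and 12). Angle inequalities like (2) occur in the theory of quasiconformal and Sobolev mappings (Refs. 13 and 14), but we know of no complexity result under (2) with $\theta>0$.

We show that, in fixed dimension and under Hölder continuity, every $\theta<1$ makes the evaluation complexity of solvable problems polylogarithmic in $1/\epsilon$. We also show that every $\theta>0$ forces the exponent of the logarithm to be at least $n$. Thus, for $n\ge2$, no uniform linear rate is possible on this class.

The method is a bisection with a recursion on dimension. Suppose that the points sought contain a $j$-dimensional surface. We follow a cube of dimension $n-j$ that meets the surface an odd number of times. To decide which subcube to keep, we solve auxiliary problems whose target sets contain surfaces of dimension $j+1$. When $j=n$, random sampling suffices.

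Bisection guided by the degree goes back to Stenger (Ref. 15) and Kearfott (Ref. 16). The replacement of a surface by a cubical one is the deformation idea of Federer and Fleming (Ref. 17). Our last step is Sun's direction (32) in Ref. 2. The nested searches in the lower bound resemble the two-dimensional construction for Tarski fixed points in Ref. 18.

Section 2 collects the geometric tools. The method is described in Section 3 and analyzed in Section 4. Section 5 contains the lower bound, Section 6 the applications, and Section 7 a discussion.

## 2. Basic Preliminaries

Condition (2) is assumed in Sections 2–4. Write $|\cdot|$ for the maximum norm and $B(a,\rho)$ for its closed balls. Distances and Lipschitz constants refer to this norm unless stated otherwise. The letter $C$ denotes constants depending only on $n$, $\theta$, and the Hölder exponent $\alpha$ introduced in Section 3.

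Let $\kappa=\sqrt{n/(1-\theta^2)}$. Expanding the square of the Euclidean norm and using (2) gives

$$|x-x'|\le\kappa\,|x-x'+\tau(f-f')|,\qquad (x,f),(x',f')\in\Gamma,\ \tau>0. \tag{3}$$

Define

$$M(v,\sigma)=\{x\mid (x,f)\in\Gamma\text{ for some }f\text{ with }|f-v|\le\sigma\}.$$

**Lemma 2.1.** For $v,w\in R^n$ and $\tau>0$, exactly one $(x,f)\in\Gamma$ satisfies $w=x+\tau(f-v)$. Write $x=J^v_\tau w$. Then:

(i) $J^v_\tau$ is $\kappa$-Lipschitz.

(ii) If $w$ is within $d$ of $M(v,\sigma)$, then $|J^v_\tau w-w|\le(\kappa+1)d+\kappa\tau\sigma$. In particular, for $\tau=d/\sigma$ we have $|J^v_\tau w-w|\le3\kappa d$ and $J^v_\tau w\in M(v,3\kappa\sigma)$.

(iii) $|J^v_{\tau'}w-J^v_\tau w|\le\kappa\,|1-\tau'/\tau|\,|w-J^v_\tau w|$.

**Proof.** The map $z\mapsto(\Pi_Xz,\,F(\Pi_Xz)+z-\Pi_Xz)$ is a homeomorphism of $R^n$ onto the closed set $\Gamma$. By (3), the map $(x,f)\mapsto x+\tau(f-v)$ is injective on $\Gamma$ and has a Lipschitz inverse. Its image is therefore closed, and it is open by invariance of domain. So it is onto.

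Statements (i) and (ii) follow from (3) and $|f-v|=|w-x|/\tau$. For (iii), apply (i) to $w$ and $x+\tau'(f-v)$. □

The maps $J^v_\tau$ are used only in proofs. The mapping $F$ itself will be evaluated only in the following step. Given $b,v\in R^n$ and $m,\sigma>0$, set $\beta=m/\sigma$ and

$$y=\Pi_X(b),\qquad x=\Pi_X[y-\beta(F(y)-v)],\qquad f=v+F(x)-F(y)+(y-x)/\beta. \tag{4}$$

**Lemma 2.2.** The pair $(x,f)$ in (4) belongs to $\Gamma$. Suppose that $|b-x^*|\le m$ for some $x^*\in M(v,\sigma)$. Suppose also that $\|F(p)-F(p')\|\le\sigma$ for all $p,p'\in X$ within Euclidean distance $3\sqrt n\,m$ of $x^*$. Then

$$\|x-x^*\|\le3\sqrt n\,m,\qquad\|f-v\|\le5\sqrt n\,\sigma.$$

**Proof.** The first assertion is the optimality condition of the projection. Take $(x^*,f^*)\in\Gamma$ with $|f^*-v|\le\sigma$. Then $x^*=\Pi_X[x^*-\beta(F(x^*)-f^*)]$ and $\|y-x^*\|\le\sqrt n\,m$. Hence

$$\|x-x^*\|\le\sqrt n\,m+\beta\sigma+\beta\sqrt n\,\sigma\le3\sqrt n\,m.$$

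It follows that $\|f-v\|\le\sigma+4\sqrt n\,m/\beta$. □

A *$k$-cell of size $\rho$* is a 1-Lipschitz map $W:[0,\rho]^k\to R^n$. Every Lipschitz map on a cube becomes a cell after a dilation of its parameter. For a set $I$ of $k$ coordinate indices, let $W_I$ be the corresponding map into $R^k$. The *density* of $W$ is

$$\rho^{-k}\max_I\ \operatorname{vol}\{y\in R^k\mid W_I^{-1}(y)\text{ has an odd number of points}\}.$$

It is at most 1. A 0-cell is a point; it has every size and has density 1. A *chain* is a finite formal sum of cells modulo 2.

Consider a grid $u+mZ^n$. A grid point $p$ and a set $I$ of $k$ indices determine a *$k$-wall* $E$, of codimension $k$, and its *dual cube* $E^*$, of dimension $k$:

$$E=\{x\mid x_I=p_I,\ \ p_i\le x_i\le p_i+m\ (i\notin I)\},$$

$$E^*=\{x\mid |x_i-p_i|\le m/2\ (i\in I),\ \ x_i=p_i+m/2\ (i\notin I)\}.$$

Every point of $E^*$ is within $m/2$ of every point of $E$. The boundary $\partial E$ consists of at most $2n$ walls of codimension $k+1$.

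Let $W$ be a $k$-cell with parameter cube $Q$. If $W(Q)$ misses $\partial E$ and $W(\partial Q)$ misses $E$, the intersection number modulo 2 is defined. We denote it by $W\cdot E$ and extend it additively. The following facts are standard.

**Lemma 2.3.** See Refs. 19 and 20.

(i) $W\cdot E$ is defined for almost every translate of $E$. When it is defined and $p_I$ avoids a null set depending only on $W_I$, it is the parity of the finite set $W^{-1}(E)$.

(ii) The number vanishes if $W$ misses $E$. It is additive under subdivision of $W$ or $E$. It is unchanged by a homotopy of $W$ or a continuous translation of $E$ during which it stays defined.

(iii) If $V$ is a $(k+1)$-chain, then $(\partial V)\cdot E=V\cdot\partial E$ whenever all terms are defined.

**Lemma 2.4.** Let $W$ be a $k$-cell of size $s$ and density at most $c$.

(i) If $E$ is a $k$-wall and $t$ is uniform in $B(0,e)$, then

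$$\Pr\{W\cdot(E+t)=1\}\le(s/e)^k(c+ns/e).$$

(ii) In a uniformly shifted grid of mesh $m\ge s$, the expected number of $k$-walls with $W\cdot E=1$ is at most $4^n(s/m)^k(c+ns/m)$.

**Proof.** The image of $W$ lies in a cube of side $s$. Suppose first that its coordinates outside $I$ all lie in the open intervals defining $E+t$. Then the intersection number is almost surely the parity of $W_I^{-1}(p_I+t_I)$. This case contributes at most $c(s/e)^k$.

Otherwise, $W$ can meet $E+t$ only if $t_I$ lies in a fixed cube of side $s$ and some $t_i$ with $i\notin I$ lies in one of two fixed intervals of length $s$. This proves (i).

The expectation in (ii) is $m^{-n}$ times the sum, over one wall $E$ for each $I$, of $\operatorname{vol}\{t\mid W\cdot(E+t)=1\}$. Each of these sets lies in a cube of side $2m$, so (i) applies with $e=m$. □

The next result raises a small density to a fixed one at polynomial cost.

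**Theorem 2.1.** There is a constant $c_0=c_0(n,\theta)>0$ with the following property. Let $1\le k\le n$, and let $W$ be a $k$-cell in $M(v,\sigma)$ of size $\rho$ and density at least $c>0$. Then $M(v,C\sigma/c)$ contains a $k$-cell of density at least $c_0$ and size between $c^2\rho/C$ and $\rho$, all of whose points are within $\rho$ of the image of $W$.

**Proof.** Let $Q$ be the parameter cube, and let $I$ attain the density. For $r\le\rho$, the $r$-neighborhood of $W_I(\partial Q)$ has volume at most $Cr\rho^{k-1}$. Hence we can take $r_0=c\rho/C$ so that $8\kappa r_0\le\rho$ and the set

$$Y=\{y\mid W_I\text{ has odd degree at }y,\ \operatorname{dist}(y,W_I(\partial Q))>8\kappa r_0\}$$

has volume at least $c\rho^k/2$.

Put $r_i=2^{-i}r_0$, $\sigma_i=(3\kappa)^i\sigma$, and $V_0=W$. Given a chain $V_i$ in $M(v,\sigma_i)$, choose a grid of mesh $r_i$ in general position and define

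$$\Sigma_i=\sum_E(V_i\cdot E)E^*,\qquad V_{i+1}=J^v_{r_i/\sigma_i}(\Sigma_i).$$

The chain $\Sigma_i$ lies within $r_i/2$ of $V_i$. By Lemma 2.1(ii), $V_{i+1}$ lies in $M(v,\sigma_{i+1})$, and the map defining it moves points by at most $3\kappa r_i$.

By Lemma 2.3(iii), $\partial\Sigma_i=\sum_A(\partial V_i\cdot A)A^*$, where $A$ runs over the $(k-1)$-walls. Summing the displacements, we see that all these chains stay within $7\kappa r_0$ of $W(Q)$, and that their boundaries stay within $7\kappa r_0$ of $W(\partial Q)$.

At almost every $y$, the degree modulo 2 of $(\Sigma_i)_I$ equals that of $(V_i)_I$ at the grid point nearest to $y$. Local constancy and homotopy invariance of the degree now show, by induction, that every $(\Sigma_i)_I$ has odd degree almost everywhere on $Y$. If $N_i$ is the number of cubes in $\Sigma_i$, it follows that

$$N_ir_i^k\ge c\rho^k/2. \tag{5}$$

Subdivide $W$ and apply Lemma 2.4(ii) with density bound 1. This shows that the first grid can be chosen with $N_0r_0^k\le C\rho^k$.

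The chain $V_{i+1}$ consists of $N_i$ cells of size $\kappa r_i$. Divide each into $L^k$ cells of size $\kappa r_i/L$, where $L\ge2\kappa$ is an integer. If all these have density below $c_0$, Lemma 2.4(ii) allows us to choose the next grid so that

$$N_{i+1}r_{i+1}^k\le4^n\kappa^k(c_0+2n\kappa/L)\,N_ir_i^k\le N_ir_i^k/(3\kappa).$$

The last inequality is arranged by fixing $c_0$ small and $L$ large.

By (5), this decrease cannot continue indefinitely. So a cell of density at least $c_0$ occurs at an index $i$ with $(3\kappa)^i\le C/c$. For this index, $\sigma_{i+1}\le C\sigma/c$ and $\kappa r_i/L\ge c^2\rho/C$. □

## 3. Recursive Bisection Method

After a translation and a rescaling, we assume that, for some $\alpha\in(0,1]$,

$$\|F(x)\|\le1,\qquad\|F(x)-F(y)\|\le\|x-y\|^\alpha,\qquad x,y\in X\cap B(0,2). \tag{6}$$

The method has an integer parameter $\ell$, which will be of order $\log(1/\epsilon)$. Throughout, $\ell$ exceeds a sufficiently large constant $\ell_0(n,\theta,\alpha)$. Put

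$$\eta=\ell^{-(4n+3)},\qquad K=40\kappa^2,\qquad\bar k=\lceil(n+2)\ell/\alpha\rceil.$$

A further constant $K_0\ge4K$ is fixed in Lemma 4.1.

**Definition 3.1.** A *task* is a quadruple $(a,v,\rho,\sigma)$ with $a,v\in R^n$ and $\rho,\sigma>0$. A pair $(x,f)\in\Gamma$ *solves* it if

$$|x-a|\le2\rho,\qquad|f-v|\le\eta^{-3}\sigma.$$

The task has *rank $j$* if

$$|a|+2\rho\le2,\qquad1+|v|\le2^{(j+1)\ell}\sigma, \tag{7}$$

and $M(v,\sigma)\cap B(a,\rho)$ contains a $j$-cell of density at least $c_0$ and size between $\rho/2$ and $\rho$.

For a given task, a pair $(x,f)\in\Gamma$ is said to *reject* a point $w$ if

$$|x-w|>\kappa\big(|x+\tau(f-v)-w|+3\kappa\tau\sigma\big)\qquad\text{for some }\tau>0. \tag{8}$$

By (3), no point of $M(v,3\kappa\sigma)$ is ever rejected.

**Procedure $P_j(a,v,\rho,\sigma)$, $0\le j\le n$.** Perform $\ell^2$ independent trials of the following steps. Return all pairs of $\Gamma$ generated, including those from recursive calls. A trial is abandoned if a required choice is impossible.

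**Step 1.** Choose a set $I$ of $j$ indices and a point $u\in B(a,\rho)$, both uniformly at random. Grid $k$ is $u+m_kZ^n$, where $m_k=2^{-k}\rho/K_0$. If $j=n$, put $b_{\bar k}=u$ and go to Step 5.

Otherwise, choose uniformly a $j$-wall $E_0$ of grid 0 that lies in $\{x\mid x_I=u_I\}$ and meets $B(a,\rho)$. In what follows, $b_k$ is the center of $E_k$, and $\mathcal E_k$ is the set of all $j$-walls of grid $k$ contained in $B(b_k,Km_k)$. Choose $\chi_0:\mathcal E_0\to\{0,1\}$ uniformly at random. For $k=0,\dots,\bar k-1$, do Steps 2–4 with

$$m=m_k,\qquad b=b_k,\qquad s=\eta^6m,\qquad T=\eta^2m/\sigma,\qquad\tau_0=2^{-(n+1)\ell}T.$$

**Step 2.** For every $\rho'\in\{s,s/2,\dots\}$ with $\rho'\ge\eta^3s$, and every $\tau\in\{T,T/2,\dots,\tau_0\}$, put $\sigma'=\ell s/(\eta\tau)$. Call $P_{j+1}(a',v',\rho',\sigma')$ for all

$$a'\in(b+\rho'Z^n)\cap B(b,Km),\qquad v'\in(v+\sigma'Z^n)\cap B(v,Km/\tau).$$

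**Step 3.** Let $\Sigma=\sum_{E\in\mathcal E_k}\chi_k(E)E^*$. Choose a $\kappa$-Lipschitz map $g$ from the support of $\Sigma$ into $X$ such that $|g(y)-y|\le3\kappa m$ for all $y$, and no value of $g$ is rejected by a pair obtained in Step 2.

**Step 4.** Consider each $j$-wall $E'$ of grid $k+1$ contained in $B(b,(K/2+1)m)$. Put $\chi_{k+1}(E')=1$ if $g(\Sigma)\cdot(E'+t)=1$ for more than half, by volume, of the points $t\in B(0,m/\ell^2)$. Put $\chi_{k+1}(E')=0$ otherwise. Choose a wall $E_{k+1}\subset E_k$ with $\chi_{k+1}(E_{k+1})=1$.

**Step 5.** Generate the pair (4) with $b=b_{\bar k}$ and $m=m_{\bar k}$.

**Remark 3.1.** Step 4 defines $\chi_{k+1}$ on all of $\mathcal E_{k+1}$. Steps 3 and 4 require no evaluation of $F$. Their outcome belongs to a finite set, and for definiteness we take the first possible outcome in a fixed order. The procedure does not need to know which tasks in Step 2 have rank $j+1$.

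## 4. Convergence and Complexity

In the next two lemmas, the task has rank $j<n$, and $\psi:Q\to R^n$ is a cell as in Definition 3.1. Put

$$S_k=\{x\mid|x_I-u_I|\le2Km_k\},\qquad e_k=m_k/\ell^2.$$

For $j=0$, $S_k$ is the whole space and $\partial Q$ is empty. Divide $Q$ into equal cubes of side between $m_k/2$ and $m_k$. Let $\Omega_k$ be the union of those whose image meets $S_k$.

**Lemma 4.1.** For a suitable $K_0$, the choices in Step 1 have all the following properties with probability at least $1/C$:

(a) $\psi(\partial Q)$ misses $S_0$.

(b) For every $k\le\bar k$, the set $\psi(Q)\cap S_k$ is at distance more than $3e_k$ from all $(j+1)$-walls of grid $k+1$.

(c) For every $k\le\bar k$, the set $\Omega_k$ consists of at most $\ell^2$ cubes.

(d) $\psi\cdot E_0=1$, and $\chi_0(E)=\psi\cdot E$ for all $E\in\mathcal E_0$.

**Proof.** With probability at least $2^{-n}$, the set $I$ attains the density of $\psi$. Condition on such an $I$. Then $\psi_I^{-1}(u_I)$ has odd cardinality with probability at least $c_04^{-n}$. Property (a) fails with probability at most $CK/K_0$, with $C$ independent of $K_0$. Fix $K_0$ so that this is at most $c_04^{-n}/4$.

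For (b), cover $Q$ by at most $(2\rho/e_k)^j$ cubes of side at most $e_k$. If (b) fails at $k$, the image $x$ of some center satisfies $|x_I-u_I|\le3Km_k$ and has $j+1$ coordinates within $4e_k$ of values of grid $k+1$. The coordinates of $u$ are independent. So for a given center this has probability at most

$$C(m_k/\rho)^j(e_k/m_k)^{j+1}.$$

Thus (b) fails at $k$ with probability at most $C/\ell^2$.

The expected number of cubes in $\Omega_k$ is at most $C$, so the same bound holds for (c). Summing over $k$ gives a failure probability of at most $C/\ell$.

On the remaining event, almost surely some wall eligible as $E_0$ has intersection number 1 with $\psi$. There are at most $C$ choices of $E_0$ and $\chi_0$, which gives (d). □

**Lemma 4.2.** Assume (a)–(c). Suppose that $\psi\cdot E_k=1$ and that $\chi_k(E)=\psi\cdot E$ on $\mathcal E_k$. Suppose also that every task of rank $j+1$ in Step 2 is solved by a returned pair. Then Step 3 can be carried out, and at least one of the following holds:

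(i) A pair obtained in Step 2 solves $(a,v,\rho,\sigma)$.

(ii) $\chi_{k+1}(E')=\psi\cdot E'$ for all walls $E'$ considered in Step 4.

**Proof.** Write $e=e_k$, $\Omega=\Omega_k$, $J_\tau=J^v_\tau$, and $J=J_T$. The chain $\Sigma$ lies within $m/2$ of $\psi(Q)\subset M(v,\sigma)$. By Lemma 2.1(ii), the map $J_{m/\sigma}$ is a permissible choice in Step 3.

Let $g$ be any permissible choice, and assume that (i) fails. We join $\psi$ to $g(\Sigma)$ by homotopies and show that these rarely cross the boundary of a translated wall.

*Part 1. The homotopies.* Define $\Phi:R^n\to R^n$ coordinate by coordinate. For each value $p$ of grid $k$, it maps $[p-e,p+e]$ increasingly and affinely onto $[p-m/2,p+m/2]$, and it is constant between these intervals. Thus $\Phi$ is $\ell^2$-Lipschitz and moves points by at most $m/2$.

For $z\in\Omega$, $y$ in the support of $\Sigma$, $\lambda\in[0,1]$, and $\tau\in[\tau_0,T]$, put

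$$\begin{aligned}
W_1(z,\lambda)&=J[(1-\lambda)\psi(z)+\lambda\Phi\psi(z)],\\
W_2(y,\lambda)&=J[(1-\lambda)y+\lambda g(y)],\\
W_3(y,\tau)&=J_\tau g(y),\\
W_4(y,\lambda)&=(1-\lambda)g(y)+\lambda J_{\tau_0}g(y).
\end{aligned}$$

Every argument $w$ of a resolvent here is within $4\kappa m$ of $M(v,\sigma)$. Hence

$$|J_\tau w-w|\le9\kappa^2m,\qquad0<\tau\le T, \tag{9}$$

and each $W_i$ stays within $12\kappa^2m$ of its base point $\psi(z)$ or $y$.

By (a) and the definition of $\Omega$, the set $\psi(\partial\Omega)$ misses $S_k$. If $j\ge1$, every $(j-1)$-wall $A\subset B(b,Km)$ of grid $k$ satisfies $\psi\cdot\partial A=(\partial\psi)\cdot A=0$. So $\partial\Sigma$ misses $B(b,(K-1)m)$. By the choice of $K$, the restrictions of the homotopies to $\partial\Omega$ and $\partial\Sigma$ therefore miss

$$B_0=B(b,(K/2+2)m).$$

*Part 2. Comparison of intersection numbers.* Fix $E'$ as in Step 4. For $|t|\le e$, write $E'_t=E'+t\subset B_0$. Since $|J\psi-\psi|\le\kappa\eta^2m\le e$, properties (a) and (b) give

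$$\psi\cdot E'=(J\psi|_\Omega)\cdot E'_t. \tag{10}$$

We claim that, for almost every $t$,

$$(J\Phi\psi|_\Omega)\cdot E'_t=J(\Sigma)\cdot E'_t. \tag{11}$$

If $J\Phi\psi(z)\in B_0$, then $\psi(z)\in B(b,(K-2)m)$. By (b), at most $j$ coordinates of $\psi(z)$ are within $e$ of grid values. Therefore $\Phi\psi(z)\in E^*$ for some $E\in\mathcal E_k$.

Now let $E\in\mathcal E_k$, and let $y$ be in the relative interior of $E^*$. By (b) again, $\Phi\psi(z)=y$ holds exactly when $\psi(z)\in E+t'$, where $t'$ is $2e/m$ times the vector from the center of $E^*$ to $y$. Hence, for almost every $y\in E^*$, the number of such $z$ has parity $\psi\cdot E=\chi_k(E)$.

Lipschitz maps of $R^j$ into itself preserve null sets. So, for almost every $t$, the wall $E'_t$ has finitely many preimages under $J$ in these dual cubes, and none of them is exceptional. Counting proves (11).

Combining (10), (11), and Lemma 2.3(iii), we obtain, modulo 2 and for almost every $t$,

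$$\psi\cdot E'+g(\Sigma)\cdot E'_t=\sum_{i=1}^4W_i\cdot\partial E'_t. \tag{12}$$

*Part 3. Subdivision.* By (c), $W_1$ consists of at most $\ell^2$ cells of size $C\ell^2m$. By (9) and Lemma 2.1, $W_2$ and $W_3$ consist of at most $C\ell$ cells of size $Cm$. We can thus divide $W_1,W_2,W_3$ into at most

$$C\ell^2(\ell^2m/s)^{j+1} \tag{13}$$

cells of dimension $j+1$ and size $s$. We do this so that, on each cell, the argument $w$ varies by at most $s$ and $\tau$ varies by a factor of at most $1+s/m$. Discard the cells that miss $B_0$.

*Part 4. Every remaining cell has density at most $\eta$.* Suppose that one of them, $W^\circ$, has larger density. Take a point $x^\circ=J_{\tau^\circ}w^\circ$ on it, and put $f^\circ=v+(w^\circ-x^\circ)/\tau^\circ$. By (9), $W^\circ$ lies in $M(f^\circ,Cs/\tau^\circ)$.

Theorem 2.1 gives a $(j+1)$-cell of density at least $c_0$ and size $r\in[\eta^2s/C,s]$ in

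$$M\big(f^\circ,Cs/(\eta\tau^\circ)\big)\cap B(x^\circ,2s).$$

Choose the parameters in Step 2 so that $r\le\rho'\le2r$, this cell lies in $B(a',\rho')$, $\tau\le\tau^\circ\le2\tau$, and $|v'-f^\circ|\le\sigma'/2$. The ranges in Step 2 permit this, by (9) and because $W^\circ$ meets $B_0$. For large $\ell$, the cell lies in $M(v',\sigma')$.

We have $B(a',2\rho')\subset B(a,2\rho)$, since $E_k$ meets $B(a,\rho)$ and $Km\le\rho/4$. Also,

$$(1+|v'|)/\sigma'\le\eta^{-3}(1+|v|)/\sigma+K\eta^{-5}\le2^{(j+2)\ell}.$$

So this task has rank $j+1$. By hypothesis, Step 2 has produced a pair $(x,f)\in\Gamma$ solving it. This pair satisfies

$$|x-x^\circ|\le5s,\qquad\tau^\circ|f-f^\circ|\le2\tau(\eta^{-3}+\tfrac12)\sigma'\le3\ell\eta^2m. \tag{14}$$

If $W^\circ$ belongs to $W_1$ or $W_2$, then $\tau^\circ=T$. By (9) and (14),

$$|f-v|\le10\kappa^2m/T\le\eta^{-3}\sigma.$$

Since $x\in B(a,2\rho)$, alternative (i) holds, contrary to our assumption.

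If $W^\circ$ belongs to $W_3$, then $w^\circ$ is a value of $g$. Put $d=|x^\circ-w^\circ|$. By Lemma 2.1(iii), $W^\circ$ lies within $\kappa s(d+2s)/m$ of its section $\tau=\tau^\circ$, which is a $j$-cell of size $s$. Each projection of $W^\circ$ to $R^{j+1}$ therefore has volume at most $Cs^{j+1}(d+2s)/m$. Since the density exceeds $\eta$, we get $d\ge\eta m/C$.

With $w=w^\circ$ and $\tau=\tau^\circ$, the left side of (8) is now at least $\eta m/C-5s$. By (14), the right side is at most

$$\kappa(5s+3\ell\eta^2m+3\kappa\eta^2m),$$

which is smaller for large $\ell$. Thus $(x,f)$ rejects $w^\circ$, contrary to Step 3.

*Part 5. Conclusion.* Let $t$ be uniform in $B(0,e)$. By Part 4, (13), and Lemma 2.4(i), the probability that one of the first three terms on the right of (12) is nonzero is at most

$$C\ell^2(\ell^2m/e)^{j+1}(\eta+ns/e)\le C\ell^{4n+2}\eta=C/\ell.$$

The values of $g$ lie in $X\cap B(0,2)$. So (6), (7), and Lemma 2.1(ii) give

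$$|J_{\tau_0}g(y)-g(y)|\le\kappa\tau_0(1+|v|)\le\kappa2^{-\ell}\eta^2m\le s/2.$$

Hence $W_4$ splits into at most $C(m/s)^j$ cells of size $s$. By Lemma 2.4(i) with $c=1$, its term in (12) is nonzero with probability at most $C\ell^{2n}\eta^6$.

Therefore $g(\Sigma)\cdot E'_t=\psi\cdot E'$ for more than half of all $t$, which proves (ii). □

**Theorem 4.1.** Assume (2) and (6). For $0\le j\le n$ and every task of rank $j$, Procedure $P_j$ returns a pair solving the task with probability at least $1-2^{-\ell}$. On any task, $P_0$ makes at most $\ell^{107n^3}$ evaluations of $F$.

**Proof.** By (7), $\sigma\ge2^{-(n+1)\ell}$, and so $(6\sqrt n\,m_{\bar k})^\alpha\le\sigma$. By Lemma 2.2, Step 5 solves the task whenever $b_{\bar k}$ is within $m_{\bar k}$ of $M(v,\sigma)\cap B(a,\rho)$.

We use downward induction on $j$. For $j=n$, the point $u$ lies in the image of the given cell with probability at least $c_04^{-n}$.

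Let $j<n$, and condition on the event in Lemma 4.1. A trial makes at most $C\ell^3\eta^{-14n}$ recursive calls. By the induction hypothesis and a union bound, with probability at least $1/2$ all those of rank $j+1$ succeed.

Apply Lemma 4.2 successively. If (i) ever occurs, the task is solved. Otherwise, all the numbers $\chi_k$ are correct, and additivity guarantees that Step 4 finds a wall $E_{k+1}\subset E_k$ with $\psi\cdot E_{k+1}=1$. Then $E_{\bar k}$ meets $\psi(Q)$, and Step 5 succeeds.

In all cases a trial succeeds with probability at least $1/C$. So all $\ell^2$ trials fail with probability at most $2^{-\ell}$.

Finally, $P_n$ makes at most $\ell^3$ evaluations. Each level of recursion multiplies the bound by at most $\ell^6\eta^{-14n}$. The resulting exponent is

$$3+n[6+14n(4n+3)]\le107n^3.\qquad\square$$

We can now state the main result.

**Theorem 4.2.** Let $F$ be continuous on $X$, and let problem (1) satisfy the angle condition with $\theta<1$. Suppose that (1) has a solution in $B(x^0,R)$ and that, for some $H>0$ and $\alpha\in(0,1]$,

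$$\|F(x)\|\le H,\qquad\|F(x)-F(y)\|\le H(\|x-y\|/R)^\alpha,\qquad x,y\in X\cap B(x^0,2R).$$

Let $0<\epsilon\le H/2$. Given $X$ and these parameters, a randomized method makes at most

$$C(n,\theta,\alpha)\,[\log_2(H/\epsilon)]^{107n^3}$$

evaluations of $F$ and, with probability at least $1-\epsilon/H$, returns $(x,f)\in\Gamma$ with $\|f\|\le\epsilon$. In particular, $\|x-\Pi_X[x-F(x)]\|\le\epsilon$.

**Proof.** Condition (2) is invariant under translation and scaling, so take $x^0=0$ and $R=H=1$. Put

$$\ell=\max\{\ell_0,\lceil2\log_2(1/\epsilon)\rceil\},\qquad\sigma=\eta^3\epsilon/\sqrt n.$$

Then $2^\ell\sigma\ge1$, and a solution is a 0-cell in $M(0,\sigma)\cap B(0,1)$. So the task $(0,0,1,\sigma)$ has rank 0. Apply Theorem 4.1 and return the generated pair with the smallest $\|f\|$. □

## 5. A Lower Bound

**Theorem 5.1.** Let $n\ge1$ and $0<\theta<1$. There is $c=c(n,\theta)>0$ such that the following holds for all sufficiently small $\epsilon$. Consider the problems with $X=R^n$ that satisfy (2), have a solution in the Euclidean unit ball, and have $F$ 1-Lipschitz in the Euclidean norm. Any randomized method that, on each such problem, returns $x$ with $\|F(x)\|\le\epsilon$ with probability at least $1/2$ must make at least $c[\log(1/\epsilon)]^n$ evaluations in the worst case.

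**Proof.** *Part 1. The mappings.* Put $\mu=\theta/(2n+4)$. Let $q$ be the largest integer with $4^{-nq}\mu^n/\sqrt n>\epsilon$, and set

$$r=4^{-q},\qquad h_k=r^{n-k}\quad(0\le k\le n),\qquad\delta=h_0.$$

For $1\le k\le n$, assign independent values, uniform in $[0,\mu h_k]$, to the nodes of $h_kZ^{n-k}$. Let $g_k$ be their multilinear interpolant; $g_n$ is a single number. Define

$$u_k=x_k-g_k(x_{k+1},\dots,x_n),\qquad s_k=\max\{-1,\min\{1,u_k/\delta\}\},$$

$$\pi_k=\prod_{i<k}(1-|s_i|),\qquad p_k=\pi_ks_k,\qquad F_k(x)=\delta\mu^kp_k.$$

Let $\Delta$ denote the difference between values at $x$ and $x'$. The partial derivatives of the $g_k$ are bounded by $\mu$. Hence $\|\Delta u-\Delta x\|\le n\mu\|\Delta x\|$ and $\|\Delta F\|\le n\mu\|\Delta u\|\le\|\Delta x\|$.

We have $\Delta p_k=\pi_k\Delta s_k+s_k'\Delta\pi_k$, where $\Delta s_k\Delta u_k\ge0$ and $\pi_k=1-\sum_{i<k}|p_i|$. Therefore

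$$\Delta F^T\Delta u\ge-\sum_{i<k}\mu^{k-i}|\Delta F_i||\Delta u_k|\ge-2\mu\|\Delta F\|\|\Delta u\|.$$

It follows that $\Delta F^T\Delta x\ge-(n+4)\mu\|\Delta F\|\|\Delta x\|$, which gives (2).

The triangular system $u=0$ has a solution in $[0,\mu]^n$, and $F$ vanishes there. If some $|u_i|\ge\delta$, then $\sum_k|p_k|=1$, and so $\|F(x)\|>\epsilon$.

*Part 2. Hits and ancestors.* Fix the random choices of the method, and count its output as a query. Suppose that it makes at most $N<(q/5^n)^n$ queries. It suffices to show that its probability of success, over the node values, tends to zero as $q\to\infty$.

Call a query *$k$-visible* if $|u_i|<\delta$ for all $i<k$. Call it a *$k$-hit* if, in addition, $|u_k|\le2Nh_{k-1}$. Its *$k$-box* is the half-open cube of the grid $h_kZ^{n-k}$ containing $(x_{k+1},\dots,x_n)$. Two boxes are *neighbors* if their closures meet. A $k$-hit is *fresh* if no earlier $k$-hit has a neighboring $k$-box.

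A fresh $k$-hit is its own *$k$-ancestor*. Any other $k$-hit inherits the ancestor of the earliest $k$-hit in a neighboring box. Thus a $k$-hit and its ancestor differ by at most $Nh_k$ in each coordinate after the $k$th. By convention, every query is a fresh 0-hit.

A $k$-visible query is a $(k-1)$-hit. Two such queries with the same $(k-1)$-ancestor have values of $u_k$ differing by at most $4Nh_{k-1}$. If neither is a $k$-hit, these values have the same sign.

*Part 3. A fresh hit requires many ancestors.* Call a $k$-box $D$ *cheap* if it contains a fresh $k$-hit before which the $k$-visible queries in neighbors of $D$ have at most $q$ distinct $(k-1)$-ancestors.

Condition on all node values except the values $\xi$ of $g_k$ at the vertices of $D$. Before the first $k$-hit in a neighbor of $D$, the answers depend on $\xi$ only through the signs of $u_k$ at $k$-visible queries in neighbors of $D$. Given the queries, their $k$-visibility and their $(k-1)$-ancestors do not depend on $\xi$.

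So, if $D$ is cheap, all queries up to its fresh hit are determined by a string of $q$ signs. That hit belongs to a set of at most $N2^q$ points that does not depend on $\xi$.

At any point with $k$-box $D$, some vertex has interpolation weight at least $2^{-n}$. A fixed such point is therefore a $k$-hit with probability at most $2^{n+2}Nr/\mu$. Hence $D$ is cheap with conditional probability at most $CN^22^{-q}$.

Whether any query enters a neighbor of $D$ does not depend on $\xi$, and this happens for at most $3^nN$ boxes. Summing over $D$ and $k$, the probability that some box is cheap is at most $CN^32^{-q}$, which tends to zero.

*Part 4. Counting.* Suppose that no box is cheap, and let $N_k$ be the number of fresh $k$-hits. These hits have distinct $k$-boxes, and each is associated as above with more than $q$ fresh $(k-1)$-hits. Since $Nh_{k-1}\le h_k$ for large $q$, each of the latter is associated with at most $5^n$ boxes. Thus

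$$N_{k-1}\ge(q/5^n)N_k.$$

A successful output is an $n$-hit, so success gives $N_n\ge1$ and $N\ge N_0\ge(q/5^n)^n$, a contradiction. Since $q$ is of order $\log(1/\epsilon)$, the theorem follows. □

## 6. Unknown Norms and Other Applications

Minimization over $\tau>0$ shows that, if

$$\|\Delta x\|\le D\|\Delta x+\tau\Delta f\|\qquad\text{for all }\tau>0 \tag{15}$$

and all increments $(\Delta x,\Delta f)$ of $\Gamma$, where $D\ge1$, then (2) holds with $\theta=\sqrt{1-D^{-2}}$.

**Corollary 6.1.** Let $U:R^n\to R^n$ be nonexpansive in a norm $\|\cdot\|_\circ$ satisfying $\|x\|\le\|x\|_\circ\le D\|x\|$, and let $U$ have a fixed point in $B(0,R)$. Let $0<\epsilon\le R/2$. Given $D$ and $R$, but no other information about the norm, a randomized method finds $x$ with $\|x-U(x)\|_\circ\le\epsilon$, with probability at least $1/2$, using at most

$$C(n,D)\,[\log_2(R/\epsilon)]^{107n^3}$$

evaluations of $U$.

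**Proof.** For $F(x)=x-U(x)$,

$$\|\Delta x+\tau\Delta F\|_\circ\ge(1+\tau)\|\Delta x\|_\circ-\tau\|\Delta U\|_\circ\ge\|\Delta x\|_\circ.$$

So (15) holds. Also, $F$ is $2D$-Lipschitz in the Euclidean norm. Apply Theorem 4.2 with $\alpha=1$, $H=6\sqrt n\,DR$, and accuracy $\epsilon/D$. □

**Remark 6.1.** The same argument gives (15) for every $F:R^n\to R^n$ that is accretive in some norm. This includes the case where $GF$ is monotone for an unknown symmetric positive-definite matrix $G$.

**Remark 6.2.** Let $X$ be a box, and let $F$ be a $P_*(\lambda)$-mapping, that is,

$$\sum_i\Delta x_i\Delta F_i+4\lambda\sum_i\max\{0,\Delta x_i\Delta F_i\}\ge0.$$

Adding normal vectors can only increase each product, so this inequality also holds for increments of $\Gamma$. Since $4\tau\Delta x_i\Delta f_i\le(\Delta x_i+\tau\Delta f_i)^2$, we obtain (15) with $D^2=1+2\lambda$.

**Remark 6.3.** The output in Theorem 4.2 can be checked, so the parameters need not be known. One may run through a fixed enumeration of rational guesses for $(\theta,\alpha,R,H)$ and stop at the first success. The exponent is unchanged, and the constant then depends on the problem.

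## 7. Discussion

For fixed $n$ and $0<\theta<1$, the worst-case evaluation complexity of solvable Lipschitz problems under (2), with bounded data, lies between constant multiples of $[\log(1/\epsilon)]^n$ and $[\log(1/\epsilon)]^{107n^3}$. Thus the choice of a metric can be avoided altogether at a polylogarithmic cost. For $n\ge2$, the uniform linear rate of the monotone case does not survive any relaxation of the right angle.

These results have several limits. The constants are very large, and we have not bounded the arithmetic work in Steps 3 and 4, so we make no claim of practical efficiency. The angle condition does not contain pseudomonotonicity; for $X=R$, it reduces to monotonicity. The lower bound is proved for the class (2), not for its subclass of nonexpansive fixed-point problems.

It remains open whether that subclass admits a linear rate in every unknown norm. It is also open whether randomization can be removed, and whether $n$ is the true exponent under (2).
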